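\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}

\title{The Stabilizer Threshold of the Multiplicative Iteration\\ for Nonnegative Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative iteration of Xiao and Chen for nonnegative quadratic programming (NNQP) adds a constant stabilizer $\delta$ to its numerator and denominator. We show that this constant decides whether the worst-case number of iterations is polynomial or exponential, and we locate the transition up to a constant factor. Consider convex problems in $n$ variables, with data and level set normalized to unit size, started from the uniform vector and solved in exact arithmetic to a small accuracy $\eps$. Let $\delta_*=\sqrt{\log n\,\log(1/\eps)}$. If $\delta\ge7\delta_*$, the worst-case number of iterations is $\Theta(\delta\eps^{-1}\log n)$. If $\delta\le c\,\delta_*$ and $\eps^{-C}\le n\le\exp(\eps^{-1/100})$, where $c$ and $C$ are absolute constants, it is at least $\exp(\eps^{-1/3})$, even for positive definite matrices of polynomial condition number. A stabilizer that grows logarithmically with the iteration number $k$ gives the rate $O(k^{-1}\log k\,\log^{3/2}n)$ for all $k\ge2$. The same results hold for the iteration of Brand and Chen.
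\end{abstract}

\section{Introduction}

Intensities, concentrations and class probabilities cannot be negative. Fitting a linear model to such quantities by least squares leads to the nonnegative quadratic program (NNQP)
\be\label{eq:nnqp}
\min_x\ F(x)=\frac12x^TQx-x^Th\quad\text{s.t.}\quad x\ge0,
\ee
where $Q\in\mathbb R^{n\times n}$ is symmetric positive semi-definite. Multiplicative iterations are a popular way to solve \eqref{eq:nnqp}, because they update all variables at once and need neither a projection nor a line search.

For nonnegative $Q$ and $h$, the classical example is the image space reconstruction algorithm (ISRA) \cite{damu86},
\[
x_i\leftarrow x_i\left[\frac{h_i}{(Qx)_i}\right],
\]
which also underlies the factorization algorithm of Lee and Seung \cite{nmf01}. Sha, Lin, Saul and Lee \cite{sha07} gave an extension to data of both signs. Brand and Chen \cite{brch11} gave another,
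\[
x_i\leftarrow x_i\left[\frac{(Q^-x)_i+h_i^+}{(Q^+x)_i+h_i^-}\right],
\]
which has been applied to model predictive control \cite{brand11}. The superscripts denote entrywise positive and negative parts. With $|Q|=Q^++Q^-$, Xiao and Chen \cite{xiao14} proposed
\be\label{eq:xc}
x_i\leftarrow x_i\left[\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}\right].
\ee
They proved that \eqref{eq:xc} decreases $F$ for every $\delta>0$, concluded that the stabilizer $\delta$ may be chosen freely, and used $\delta=10^{-16}$. They gave no rate and left open the comparison with other methods. The last step of their convergence proof takes for granted that the limiting value of $F$ is the minimum, and we do not use that step.

The question left by this work is how many iterations are needed. For ISRA, a bound of order $1/k$ follows from an entropy Lyapunov function of the kind used by Eggermont \cite{egg90}, and faster coordinate methods for nonnegative data are known \cite{dlps22}. Mirror descent with a fixed step has rate $O(1/k)$ whatever the signs \cite{bbt17}. For multiplicative iterations with mixed signs \cite{brch11,brand11,sha07}, and for the related affine-scaling methods \cite{tbs11}, the published analyses that we know of are asymptotic or have constants that depend on the instance.

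In this paper we show that the answer is governed by the stabilizer. For normalized problems and the uniform starting vector (Definition~\ref{def:norm}), there is a threshold of order
\[
\delta_*=\sqrt{\log n\,\log(1/\eps)}.
\]
Above it, the worst-case number of iterations needed for accuracy $\eps$ is $\Theta(\delta\eps^{-1}\log n)$, independently of the condition number. Below it, that number is at least $\exp(\eps^{-1/3})$, provided that $\eps$ is small and $\eps^{-C}\le n\le\exp(\eps^{-1/100})$. Increasing $\delta$ shortens every step, and yet it gives an exponential gain in the worst case. When $\eps$ is an inverse power of $n$, the stabilizer must exceed the scale of the data by a factor of order $\log n$.

The cause is that coordinate $i$ has its own step size, the reciprocal of its denominator, and this step size can be correlated with the sign of the gradient. Reddi, Kale and Kumar \cite{rkk18} used such a correlation to make the Adam method fail on a sequence of losses supplied from outside. Here a single convex quadratic must generate the oscillation while its value decreases. Exponentially slow passage along a chain of plateaus is known for nonconvex objectives \cite{apps26,du17,lwcc23}, and following such a passage through the logarithms of the small coordinates is familiar from \cite{pf23}. Our example combines these ideas. It uses up the objective value slowly enough to match the upper bound.

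Section~\ref{sec:alg} proves the rate above the threshold. Section~\ref{sec:ex} constructs the worst-case examples and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:sum} is a summary. Logarithms are natural and arithmetic is exact.

\section{Multiplicative Iteration and Its Convergence Rate}\label{sec:alg}

\subsection{Multiplicative Iteration}

Fix $\nu\in[0,1]$. We study the iteration
\be\label{eq:update}
x_i\leftarrow x_i\left[\frac{(1+\nu)(Q^-x)_i+h_i^++\delta}{(Q^+x)_i+\nu(Q^-x)_i+h_i^-+\delta}\right]=x_i\left[1-\frac{g_i}{d_i}\right],
\ee
where $g=Qx-h$ is the gradient and $d_i$ is the denominator. The case $\nu=1$ is \eqref{eq:xc}. The case $\nu=0$ is the iteration of Brand and Chen with the same stabilizer. No constant below depends on $\nu$. We write $x^*$ for a minimizer, and
\[
r_k=F(x^k)-F(x^*),\qquad \Delta_k=r_k-r_{k+1}.
\]
The size of $\delta$ has a meaning only after the units are fixed.

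\begin{defn}\label{def:norm}
Problem \eqref{eq:nnqp} with a starting vector $x^0>0$ is \emph{normalized} if
\begin{itemize}
\item $|Q_{ij}|\le1$ and $|h_i|\le1$ for all $i,j$;
\item $\|x\|_1\le2$ for every $x\ge0$ with $F(x)\le F(x^0)$.
\end{itemize}
We denote by $T(n,\eps,\delta)$ the supremum of the first index $k$ with $r_k\le\eps$, over all normalized problems in $n$ variables with $x^0=(1/n,\dots,1/n)$.
\end{defn}

Any problem whose level set lies in $\{\|x\|_1\le R\}$ becomes normalized after rescaling $x$ and $F$. In the original units, $\delta$ is then measured in multiples of $\max(R\max_iQ_{ii}/2,\|h\|_\infty)$.

\subsection{Convergence Analysis}

In this subsection the problem is normalized, and $\Lambda\ge2$ is a number with $x^0_i\ge e^{-\Lambda}$ for all $i$. For the uniform start and $n\ge8$ we may take $\Lambda=\log n$. Put
\[
\psi_i(t)=t+x_i^*\log(2/t),
\]
which is positive on $(0,2]$. Normalization gives
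\be\label{eq:init}
\sum_i\psi_i(x_i^0)\le2+2(\Lambda+\log2)\le4\Lambda,\qquad r_0\le6.
\ee
We allow step $k$ to use its own stabilizer $\delta_k$.

\begin{lem}\label{lem:step}
If $F(x^k)\le F(x^0)$ and $\delta_k\ge6$, then
\be\label{eq:step}
\Delta_k\ge\frac{\delta_k}{4}\|x^{k+1}-x^k\|_1^2,\qquad
\sum_id_i^k\left[\psi_i(x_i^{k+1})-\psi_i(x_i^k)\right]\le-r_k .
\ee
\end{lem}

\begin{proof}
Drop the index $k$ and let $v=x^{k+1}-x$. We have $|g_i|\le3$ and $\delta\le d_i\le\delta+3$. By the Cauchy--Schwarz inequality,
\[
-g^Tv=\sum_i\frac{d_iv_i^2}{x_i}\ge\frac\delta2\|v\|_1^2 .
\]
Since $v^TQv\le\|v\|_1^2$, the first inequality follows.

Because $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
\be\label{eq:coord}
d_i\left[\psi_i(x_i^{k+1})-\psi_i(x_i)\right]\le-g_i(x_i-x_i^*)+x_i^*g_i^2/d_i .
\ee
Let $E=(x-x^*)^TQ(x-x^*)$, so that $g^T(x-x^*)=r+E/2$. If $x_i^*>0$, then $g_i=(Q(x-x^*))_i$ by the optimality conditions, and hence $g_i^2\le E$. Thus $\sum_ix_i^*g_i^2/d_i\le E/3$, and summing \eqref{eq:coord} gives the second inequality.
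\end{proof}

If the weights $d_i^k$ did not depend on $k$, the second inequality in \eqref{eq:step} would telescope. We use the first inequality to pay for their variation. The potential is the usual one of mirror descent, time multiplied by the error plus an entropy term. It need not decrease here, but its reciprocal can fall only slowly.

\begin{lem}[Reciprocal Potential]\label{lem:pot}
Let $6\le\delta_0\le\delta_1\le\cdots$ and $s_k=\Lambda+\sum_{j<k}1/\delta_j$. Then
\[
\sum_{j<k}\frac1{\delta_j^3s_{j+1}}\le\frac1{24\Lambda}\qquad\text{implies}\qquad r_k\le\frac{24\Lambda}{s_k}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:step}, all iterates lie in the level set of $x^0$. Define
\[
\varphi_k=\sum_i\frac{d_i^k}{\delta_k}\psi_i(x_i^k),\qquad V_k=\varphi_k+s_kr_k .
\]
By \eqref{eq:init}, $V_0\le12\Lambda$. The weight $d_i^k/\delta_k$ is at least $1$. In one step it increases by at most $\|x^{k+1}-x^k\|_1/\delta_k$, since raising the stabilizer can only lower it. By \eqref{eq:step},
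\[
\varphi_{k+1}\le\left(1+2\delta_k^{-3/2}\Delta_k^{1/2}\right)\left(\varphi_k-r_k/\delta_k\right).
\]
It follows that
\[
V_{k+1}\le V_k+2\delta_k^{-3/2}\Delta_k^{1/2}\varphi_k-s_{k+1}\Delta_k\le V_k+\frac{V_k^2}{\delta_k^3s_{k+1}} .
\]
Therefore $1/V_{k+1}\ge1/V_k-1/(\delta_k^3s_{k+1})$. Under the hypothesis, summation gives $V_k\le24\Lambda$.
\end{proof}

\begin{thm}[Convergence Rate]\label{thm:upper}
Let the problem be normalized, with $x_i^0\ge e^{-\Lambda}$ and $\Lambda\ge2$.
\begin{enumerate}
\item[(a)] If $\eps\le1/25$ and the stabilizer is a constant $\delta\ge7\sqrt{\Lambda\log(1/\eps)}$, then $r_k\le\eps$ for $k=\lfloor24\delta\Lambda/\eps\rfloor$.
\item[(b)] If $\delta_k=8\sqrt\Lambda\,\log(k+3)$, then $r_k\le192\,\Lambda^{3/2}\log(k+3)/k$ for every $k\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (a), the sum in Lemma~\ref{lem:pot} is at most
\[
\delta^{-2}\log\left(1+\frac{k}{\delta\Lambda}\right)\le\delta^{-2}\log(25/\eps)\le\frac{2}{49\Lambda},
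\]
and $s_k\ge24\Lambda/\eps$. In case (b), $\delta_js_{j+1}\ge j+1$, so the sum is at most
\[
\frac1{64\Lambda}\sum_{j\ge0}\frac1{(j+1)\log^2(j+3)}\le\frac{2.2}{64\Lambda},
\]
and $s_k\ge k/\delta_k$. In both cases the lemma applies.
\end{proof}

The next proposition shows what a slow example must look like. It needs negative entries in $Q$, and the threshold cannot be of order $\delta_*$ when $\log n$ is much larger than $1/\eps$. Part (a) is the classical entropy argument for ISRA; compare \cite{egg90}.

\begin{prop}\label{prop:limits}
Let the problem be as in Theorem~\ref{thm:upper}, with a constant $\delta>0$.
\begin{enumerate}
\item[(a)] If $Q^-=0$, then $kr_k\le4(1+\delta)\Lambda+12$.
\item[(b)] If $\eps\le1$ and $\delta\ge17/\sqrt\eps$, then $r_k\le\eps$ for some $k\le24\delta\Lambda/\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \cite[Lemma 2.4]{xiao14}, $\mathrm{diag}(d_i/x_i)-Q$ is positive semi-definite. Hence $2\Delta_k\ge\sum_ix_ig_i^2/d_i$. The numerator $w_i=d_i-g_i=h_i^++\delta$ is constant. Since $w_i\log(d_i/w_i)\le g_i$, one step changes $\sum_iw_i\psi_i(x_i)$ by at most
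\[
-g^T(x-x^*)+\sum_ix_ig_i^2/d_i\le-r_k+2\Delta_k .
\]
Sum over the steps and use \eqref{eq:init}.

(b) Multiply \eqref{eq:coord} by $\delta/d_i$, which lies in $[1-3/d_i,1]$. On the support of $x^*$ we have $g_i^2\le E\le2r_k$. So one step changes $\delta\sum_i\psi_i(x_i)$ by at most
\[
-r_k+3\|x^{k+1}-x^k\|_1+6\sqrt{2r_k}/\delta .
\]
While $r_k>\eps$, this is at most $-\eps/2+6\sqrt{\Delta_k/\delta}\le-\eps/4+36\Delta_k/(\delta\eps)$. After $k$ such steps, $k\eps/4\le4\delta\Lambda+216/(\delta\eps)\le4\delta\Lambda+\delta$.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

From now on $\delta$ is constant, $x^0$ is uniform, $\Lambda=\log n$ and $L=\log(1/\eps)$. The all-ones matrix is denoted by $J$.

\subsection{A Rank-One Example}

\begin{lem}\label{lem:rankone}
If $n\ge8$ and $\eps\le1/32$, then $T(n,\eps,\delta)\ge\delta\Lambda/(5\eps)$.
\end{lem}

\begin{proof}
Take $Q=J/2$, $h_1=1/2+4\eps$, and $h_i=1/2$ for $i>1$. With $M=\|x\|_1$,
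\[
F(x)=(M-1)^2/4-4\eps x_1-1/4 .
\]
On the level set, $(M-1)^2\le M/2$, so the problem is normalized. The update $x_i\leftarrow x_i(h_i+\delta)/(M/2+\delta)$ preserves $M\ge1$. It therefore multiplies $x_1$ by at most $1+4\eps/\delta$. Comparison with the first unit vector gives $r_k\ge4\eps(1-x_1^k)$, so accuracy $\eps$ requires $x_1^k\ge3/4$. This takes at least $\delta\log(3n/4)/(4\eps)$ steps.
\end{proof}

\subsection{Prescribing the Denominator}

The exponential example needs separate control of the gradient and of the denominator. We obtain it by splitting each variable into copies, whose interactions cancel in $Qx$ but not in $|Q|x$.

\begin{lem}\label{lem:lift}
Let $H,G_1,G_2$ be positive semi-definite matrices of the same order. Suppose that the entries of $H$ are at most $0.03$ in absolute value, and those of $G_1,G_2$ at most $0.001$. Put $P=J/5+G_1-G_2$. Let $w$ be a positive vector, let $n_i$ be positive integers, and let $\eps\le1/2$.

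Then there is a problem \eqref{eq:nnqp} with $Q\succeq\eps^3I$ and $|Q_{ij}|\le1$, whose variables form groups of sizes $6n_i$, with $h=w_i$ on group $i$, and which has the following properties. Let $y_i$ be the sum of $x$ over group $i$.
\begin{enumerate}
\item[(a)] $F(x)\ge\frac12y^THy-w^Ty+\frac12\eps^3\|x\|_2^2$, with equality if $x$ is constant on each group.
\item[(b)] If $x>0$ is constant on each group, so is the next iterate, and
\be\label{eq:reduced}
y_i\leftarrow y_i\left[1-\frac{g_i}{d_i}\right],\qquad
g_i=(Hy)_i-w_i+\frac{\eps^3y_i}{6n_i},\qquad
d_i=\delta+(Py)_i+\frac{\eps^3y_i}{6n_i}.
\ee
\end{enumerate}
\end{lem}

\begin{proof}
The matrices
\[
U=\frac{3(J/5+G_1)}{2(1+\nu)},\qquad V=\frac{3\left(2G_2+(1-\nu)H\right)}{1+\nu}
\]
are positive semi-definite. Their entries satisfy $|V_{ii'}|+|H_{ii'}|\le0.13\le U_{ii'}\le0.31$. Give the variables of group $i$ the labels $(a,b)\in\{\pm1\}\times\{1,2,3\}$, using each label $n_i$ times. Between variables of types $(i,a,b)$ and $(i',a',b')$, let $Q^0$ have the entry
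\[
H_{ii'}+aa'\left(V_{ii'}+(3I-J)_{bb'}U_{ii'}\right),
\]
and put $Q=Q^0+\eps^3I$. The second summand defines a positive semi-definite matrix, which annihilates vectors that are constant on the groups. This proves (a).

The average of this entry over $(a',b')$ is $H_{ii'}$. The average of its absolute value over $a'$ is $2U_{ii'}+V_{ii'}$ if $b'=b$, and $U_{ii'}-V_{ii'}$ otherwise. So the entries of $|Q^0|$ average to $(4U_{ii'}-V_{ii'})/3$. Hence the entries of
\[
(Q^0)^++\nu(Q^0)^-=\tfrac12\left((1+\nu)|Q^0|+(1-\nu)Q^0\right)
\]
average to $P_{ii'}$. The diagonal of $Q^0$ is positive, so adding $\eps^3I$ changes only the positive part. This proves (b).
\end{proof}

Since $P\ge|H|$ entrywise, the factors in \eqref{eq:reduced} are positive for every $y>0$.

\subsection{A Chain of Pairs}

The example consists of pairs of variables $(y_{j,+},y_{j,-})$, $j=0,\dots,N$, of decreasing cost. The mass passes from one pair to the next. While it sits on pair $m$, the two members of a much later pair have gradients of opposite signs, and the signs alternate with $m$. The member with the positive gradient is given the slightly smaller denominator. Each member then loses more in one phase than it gains in the next, so the pair shrinks although its cost is lower. This delays its arrival, and the longer phases that result push the remaining pairs down further still.

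We use absolute constants chosen in this order: $\eta$ small, $\sigma$ large, $K$ large, $c_0$ small, $C$ large, $c$ small, and $\eps_0$ small. The constants hidden in $O(\cdot)$ do not depend on any of them. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in all other variables. We assume
\be\label{eq:range}
\eps\le\eps_0,\qquad CL\le\Lambda\le\eps^{-0.01},\qquad0\le\delta\le c\sqrt{\Lambda L}.
\ee

\paragraph{Scales.} Put
\[
W=\lfloor c_0\sqrt{\Lambda L}\rfloor,\quad N=2\lceil\eps^{-0.4}\rceil,\quad B=\frac{\Lambda}{6000},\quad D=\delta+\frac15,\quad\theta=\frac{K^2}{W},\quad\mu=\frac1{100}.
\]
For $m\ge0$ put
\[
Z_m=\frac BWe^{m/W},\qquad Y_m=\sum_{i\le m}Z_i,\qquad\Omega_m=\frac{WZ_m}K,\qquad\alpha_m=\frac\sigma{Z_m}+\frac1N .
\]
Note that $\theta\Omega_m=KZ_m$. By the choice of $C$, $c$ and $\eps_0$,
\be\label{eq:p1}
13L\le W\le\eps^{-0.01},\qquad32\,\theta D\le10^{-3},\qquad\alpha_0\le\frac1{2000},\qquad\theta=o(1),\qquad\frac{Z_0}W=o(1).
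\ee
The second inequality is the only use of the bound on $\delta$. It implies $D\le W$.

Define costs $\Gamma_m$, cost decrements $a_m$, durations $\tau_m$ and times $t_m$ by
\[
\Gamma_N=\frac{4\eps}D,\qquad a_m=\alpha_m\Gamma_m=\Gamma_m-\Gamma_{m+1},\qquad\tau_m=\left\lceil\frac{Z_m}{\Gamma_m}\right\rceil,\qquad t_m=\sum_{i\le m}\tau_i ,
\]
with $t_{-1}=0$. \emph{Phase $m$} consists of the steps $t_{m-1}\le k<t_m$, for $0\le m\le N$. The threshold comes from the estimate
\[
\log\frac{\Gamma_0}{\Gamma_N}\le2\sum_{m<N}\alpha_m\le2+O\!\left(\frac{\sigma W^2}\Lambda\right)\le2+\frac L{200},
\]
which holds when $c_0$ is small. From this estimate and the definitions, for indices at most $N$,
\begin{gather}
\Gamma_0\le\eps^{0.99},\qquad a_m\ge\eps^{1.41},\qquad0.999\,a_m\le a_{m+1}\le a_m,\qquad a_m\tau_m\ge\sigma_m:=\sigma+Z_m/N,\label{eq:p2}\\
Z_m\le\Gamma_m\tau_m\le1.001Z_m,\quad\tau_m\le\tau_{m+1}\le1.01\tau_m,\quad t_m\le2W\tau_m,\quad\eps^{-0.99}\le\tau_m\le Z_m/\eps^2 .\label{eq:p3}
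\end{gather}
Comparing the sum $Y_m$ with an integral gives
\be\label{eq:p4}
Y_{m-1}\le WZ_m-B\le Y_m,\qquad Y_{m+W}=eY_m+Y_{W-1}\le3Y_m+2B .
\ee

We want the ratio of pair $j+1$ to pair $j$ to be about $e^{a_j(k-t_j)}$ when these pairs matter. With equal denominators, pair $j$ would have to start from about $e^{-S_j}$, where
\[
S_j=\sum_{i<j}a_it_i=\sum_{i<j}(\Gamma_i-\Gamma_j)\tau_i .
\]
For large $j$ this is far below $1/n$, so the iteration itself must push the pair down. For $j>8W$ it will do so in phases $0,\dots,\ell_j$, where $\ell_j$ is the least index with $KY_{\ell_j}\ge S_j$.

\begin{lem}\label{lem:scales}
We have $500B\le S_{8W}\le\Lambda/2$. For $8W<j\le N$ and $\ell=\ell_j$,
\[
\ell\le j-4W,\qquad S_j\le KY_\ell\le3S_j,\qquad KZ_\ell=o(S_j),\qquad\theta S_j=o(\Omega_\ell).
\]
\end{lem}

\begin{proof}
By \eqref{eq:p3} and \eqref{eq:p4}, $S_j\le1.001WZ_j$. For $j=8W$ this is at most $3000B=\Lambda/2$. For $i\le7W$, \eqref{eq:p1} gives $\Gamma_{8W}/\Gamma_i\le\exp(-\sigma W/Z_{8W})\le1/2$. Hence $S_{8W}\ge Y_{7W}/2\ge500B$.

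For $j>8W$ we have $Y_{j-4W}\ge(e^{-4}-e^{-8})WZ_j$, so $\ell\le j-4W$ once $K\ge100$. Also $\ell\ge1$, because $KY_0=KB/W<S_j$. Therefore $KY_\ell\le3KY_{\ell-1}\le3S_j$. Finally, $KZ_\ell\le K(B+Y_\ell)/W=o(S_j)$, and $S_j\le KY_\ell\le2KWZ_\ell=2K^2\Omega_\ell$.
\end{proof}

\paragraph{Objective function.} The variables are $y_{j,s}$, with $0\le j\le N$ and $s=\pm1$. Write
\[
p_j=y_{j,+}+y_{j,-},\qquad e_j=y_{j,+}-y_{j,-},\qquad M=\sum_jp_j,\qquad u=\Gamma_0-\frac{\mu(M-1)}D .
\]
The example depends on parameters in the box
\be\label{eq:box}
\beta_l\in\left[\frac{\Omega_l}{2\tau_l},\frac{2\Omega_l}{\tau_l}\right]\ \ (0\le l\le N),\qquad\lambda_j\in\left[\tfrac1{10},3\right],\ \ \omega_j\in[-3,3]\ \ (8W<j\le N),
\ee
which will be fixed in Section~\ref{sec:fixed}. Throughout the box, $\beta_l\le W\Gamma_0\le\eps^{0.98}$. For $j\le8W$ set $\lambda_j=0$ and $f_j=0$. For $j>8W$ set
\[
f_j=\sum_{l\le\ell_j}(-1)^l\beta_lp_l+\omega_j\beta_{\ell_j}p_{\ell_j}.
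\]
The objective is the convex quadratic
\be\label{eq:obj}
\widetilde F(y)=\frac\mu2(M-1)^2+D\sum_j(\Gamma_j-\Gamma_0)p_j+\frac1{2\mu}\sum_j(\mu e_j+Df_j)^2 .
\ee
It equals $\frac12y^THy-w^Ty+\mu/2$, where $w_{j,s}=\mu+D(\Gamma_0-\Gamma_j)\in(0,1)$. The entries of $H$ are at most $2\mu+o(1)\le0.03$ in absolute value.

\paragraph{Denominator.} Cut the indices into consecutive intervals of length $2W$. Let $\chi_{jl}=0$ if $j$ and $l$ lie in the same interval or in adjacent intervals, and $\chi_{jl}=1$ otherwise. Thus $\chi_{jl}=0$ for $|j-l|\le2W$, and $\chi_{jl}=1$ for $|j-l|\ge4W$. Define
\[
P_{(j,s),(l,s')}=\frac15-\theta D\chi_{jl}\left(s\lambda_j(-1)^l+s'\lambda_l(-1)^j\right),\qquad q_j=\sum_l\chi_{jl}(-1)^lp_l .
\]
We check that $P$ has the form required by Lemma~\ref{lem:lift}. First, $\chi=\chi'-\chi''$. Here $\chi'$ equals $2$ within an interval and $1$ elsewhere, while $\chi''$ equals $2$ within an interval, $1$ between adjacent intervals, and $0$ elsewhere. Both are positive semi-definite. Second, for $v_{j,s}=s\lambda_j$ and $v'_{j,s}=(-1)^j$,
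\[
-(vv'^T+v'v^T)=\tfrac12(v-v')(v-v')^T-\tfrac12(v+v')(v+v')^T,
\]
and both terms have entries at most $8$ in absolute value. By the Schur product theorem, $P=J/5+G_1-G_2$, where $G_1,G_2$ are positive semi-definite with entries at most $32\,\theta D\le10^{-3}$ in absolute value.

\paragraph{Starting vector.} The uniform start corresponds to $y_{j,s}(0)=6n_{j,s}/n$. Choose $n_{j,+}=n_{j,-}$, with $6\sum n_{j,s}=12\lfloor n/12\rfloor$, so that
\be\label{eq:start}
y_{j,s}(0)=(1+O(\eps^3))\cdot\begin{cases}\kappa e^{-S_j},&j\le8W,\\ e^{-100B},&j>8W.\end{cases}
\ee
The number $\kappa$ makes the target values sum to $1$. Since $S_j\ge\sigma j$ and $e^{-100B}=n^{-1/60}$, it lies in $[1/4,1/2]$. All target values are at least $n^{-1/2}/4$. So we may round them to multiples of $6/n$ and let pair $0$ absorb the discrepancy.

Lemma~\ref{lem:lift} now gives a problem in $12\lfloor n/12\rfloor$ variables. We add at most eleven uncoupled variables with $Q_{ii}=1$ and $h_i=1/n$. They start at their optimal values and never move.

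This problem is normalized. Indeed, $\widetilde F(y(0))\le o(1)$, while $\widetilde F(y)\ge\frac\mu2(M-1)^2-D\Gamma_0M$ for all $y\ge0$. By Lemma~\ref{lem:lift}(a), $\|x\|_1\le1+o(1)$ on the level set of $x^0$.

\subsection{A Guided Iteration}

Timing errors could be amplified along the chain. To avoid estimating this amplification, we first study an iteration in which each pair is put into position by hand. We then choose the parameters so that the intervention changes nothing.

In phase $m$, call pair $j$
\begin{itemize}
\item \emph{spent} if $j<m-W$;
\item \emph{live} if $m-W\le j\le\max(m+W,8W)$;
\item \emph{waiting} otherwise.
\end{itemize}
A pair $j>8W$ becomes live at time $k_j=t_{j-W-1}$. Let $\zeta_m=\eps^8/\tau_m$.

The \emph{guided iteration} $y(k)$, $0\le k<t_N$, is defined as follows, with $g$ and $d$ evaluated at $y(k)$. Live and spent pairs follow \eqref{eq:reduced}. A waiting pair carries two numbers $z_{j,s}(k)$, its \emph{depths}. They start from the negative logarithms of \eqref{eq:start} and obey
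\[
z_{j,s}(k+1)=z_{j,s}(k)-\log(1-g_{j,s}/d_{j,s}),\qquad k<k_j .
\]
The values of the pair itself are
\begin{align}
y_{j,s}(k)&=\min\left(e^{-z_{j,s}(k)},\zeta_m\right)\qquad\text{for $k<k_j$ in phase $m$},\label{eq:clip}\\
y_{j,s}(k_j)&=y_{j-1,+}(k_j)\,e^{a_{j-1}(k_j-t_{j-1})}.\label{eq:reset}
\end{align}
All these quantities depend continuously on the parameters \eqref{eq:box}.

\begin{lem}\label{lem:track}
Let $\xi=\eps^{0.05}$. For all parameters in \eqref{eq:box} and every step $k$ of phase $m$,
\begin{enumerate}
\item[(i)] $y_{j,s}\le\zeta_m$ if pair $j$ is not live;
\item[(ii)] $|\log(y_{j+1,+}/y_{j,+})-a_j(k-t_j)|\le\xi a_j(k+1)$ if pairs $j$ and $j+1$ are live;
\item[(iii)] $|\log(y_{j,+}/y_{j,-})|\le\eps^5$ if pair $j$ is live;
\item[(iv)] $|u-\Gamma_m|\le10a_m$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $k$. At $k=0$ the claims follow from \eqref{eq:start}, because $2n^{-1/60}\le\zeta_0$ and $M=1-O(1/n)$. Suppose that they hold up to a step $k$ of phase $m$.

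\emph{Distribution of the mass.} By (iv), $M=1+O(\eps^{0.98})$. By \eqref{eq:p3}, $\xi(k+1)=o(\tau_m)$. For $j>m$ we have $t_j-k\ge\tau_j\ge\tau_m$. For $j\le m-2$ we have $k-t_j\ge\tau_{m-1}$ and $a_j\ge a_m$. So (ii), (iii) and \eqref{eq:p2} give
\be\label{eq:tail}
p_j\le3e^{-\sigma_m(|j-m|-1)/2}\qquad\text{for live }j\ne m .
\ee
If $|j-m|\ge W$, the right side is at most $3e^{-W}e^{-Z_m/N}\le3\eps^{13}N/Z_m\le\eps\zeta_m$. Together with (i) and (iii), this gives
\be\label{eq:far}
\sum_{|j-m|\ge W}p_j\le\frac{\eps^7}{\tau_m},\qquad\sum_j|e_j|=O(\eps^5),\qquad\sum_j|\Gamma_j-\Gamma_m|\,p_j\le2a_m .
\ee
For the last bound we used $|\Gamma_j-\Gamma_m|\le|j-m|\,1.002^{|j-m|}a_m$ for live pairs, and $|\Gamma_j-\Gamma_m|\le\Gamma_0$ for the others.

\emph{One step.} Apart from the common term $\eps^3y_{j,s}/(6n_{j,s})$,
\be\label{eq:gd}
\begin{aligned}
g_{j,s}&=D(\Gamma_j-u)+s(\mu e_j+Df_j)+\frac D\mu\sum_l(\mu e_l+Df_l)\frac{\partial f_l}{\partial p_j},\\
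d_{j,s}&=D+\frac{M-1}5-s\,\theta D\lambda_jq_j-(-1)^j\theta D\sum_l\chi_{jl}\lambda_le_l .
\end{aligned}
\ee
The last term of $g_{j,s}$ is $O(ND^2\eps^{1.96})=O(\eps^{1.54})$. Both $\Gamma_j-u$ and $f_j$ are $O(\eps^{0.98})$. Hence, for every pair,
\be\label{eq:log}
-\log\left(1-\frac{g_{j,s}}{d_{j,s}}\right)=\frac{\Gamma_j-u+sf_j}{1-s\theta\lambda_jq_j}+O(\eps^{1.5}).
\ee
For a live pair, $Df_j$ and $\lambda_jq_j$ are $O(\eps^7/\tau_m)$. Indeed, they vanish if $j\le8W$. Otherwise $|j-m|\le W$, and they involve only pairs $l$ with $|l-j|>2W$, to which \eqref{eq:far} applies. So for live pairs the right side of \eqref{eq:log} is $\Gamma_j-u+O(\eps^{1.5})$. We can now verify the four claims at time $k+1$.

(i) For waiting pairs this is \eqref{eq:clip}. For a spent pair, $f_j=O(\eps^7)$ and $\Gamma_j-u\ge(W-10)a_m$. By \eqref{eq:log}, each step multiplies its members by at most $e^{-a_m}$. A whole phase multiplies them by at most $e^{-\sigma}\le\zeta_{m+1}/\zeta_m$. A pair that becomes spent at the start of phase $m+1$ has members at most $2\eps\zeta_m\le\zeta_{m+1}$, by \eqref{eq:tail}. By \eqref{eq:reset}, the same bound holds for a pair that becomes live at that time:
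\be\label{eq:entry}
y_{j,s}(k_j)\le\zeta_{j-W}.
\ee

(ii) The logarithm of the ratio changes by $a_j+O(\eps^{1.5})$, and $\xi a_j\ge\eps^{1.46}$. For a pair that has just become live, the error is zero by \eqref{eq:reset}.

(iii) Let $\rho=\log(y_{j,+}/y_{j,-})$. Then $e_j$ has the sign of $\rho$, and $|e_j|\le|\rho|$. By \eqref{eq:gd}, the update multiplies $y_{j,s}$ by
\[
\frac{d'-s\mu e_j+O(\eps^7/\tau_m)}{d''+\eps^3y_{j,s}/(6n_{j,s})+O(\eps^7/\tau_m)},
\]
where $d',d''\ge1/6$ do not depend on $s$. The two explicit terms that depend on $s$ move $\rho$ towards zero, by at most $|e_j|$ in total. So $|\rho|$ grows by at most $O(\eps^7/\tau_m)$ in this step. Since $\rho=0$ when the pair becomes live, $|\rho|=O(N\eps^7)\le\eps^5$.

(iv) The pairs that are not live have total mass $O(\eps^7)$, both before and after the step. So $M$ changes by
\[
M(u-\Gamma_m)-\sum_j(\Gamma_j-\Gamma_m)p_j+O(\eps^{1.5}).
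\]
Let $\gamma=\mu M/D\in[\eps^{0.02},1]$. By \eqref{eq:far},
\[
|u(k+1)-\Gamma_m|\le(1-\gamma)|u(k)-\Gamma_m|+3\gamma a_m .
\]
This preserves (iv) within the phase. The phase has at least $\eps^{-0.99}$ steps, so $|u(t_m)-\Gamma_m|\le4a_m$. Hence $|u(t_m)-\Gamma_{m+1}|\le5a_m\le10a_{m+1}$.
\end{proof}

Let $\mathbf 1_{l=m}$ be $1$ if $l=m$ and $0$ otherwise, and put $I_l=\sum_{k<t_N}p_l(k)$.

\begin{lem}\label{lem:occ}
For all parameters in \eqref{eq:box} and all $l,m$,
\be\label{eq:occ}
\sum_{k\text{ in phase }m}|p_l(k)-\mathbf 1_{l=m}|\le\eta\,3^{-|l-m|}\min(\tau_l,\tau_m)+2\eps^8 .
\ee
In particular, $0.9\,\tau_l\le I_l\le1.1\,\tau_l$.
\end{lem}

\begin{proof}
If $l$ is not live, use Lemma~\ref{lem:track}(i). If $l$ is live and $|l-m|\ge2$, use \eqref{eq:tail} and $\tau_m\le1.01^{|l-m|}\tau_l$, with $\sigma$ large.

Now let $|l-m|\le1$. Suppose that $k$ is at distance at least $2\tau_m/\sqrt\sigma$ from both $t_{m-1}$ and $t_m$. Then Lemma~\ref{lem:track}(ii) gives $y_{m\pm1,+}\le e^{-\sqrt\sigma}y_{m,+}$, and therefore $|p_l-\mathbf 1_{l=m}|=O(e^{-\sqrt\sigma})+o(1)$. The remaining steps form a fraction $O(1/\sqrt\sigma)$ of the phase. This proves \eqref{eq:occ} for large $\sigma$. Summing over $m$ gives the bounds on $I_l$.
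\end{proof}

We turn to the depths of a waiting pair $j$. While it waits in phase $m$, \eqref{eq:p2} gives $\Gamma_m-\Gamma_j\ge a_m\sum_{i<W}0.999^i\ge500a_m$. By Lemma~\ref{lem:track}(iv),
\be\label{eq:rise}
0.98(\Gamma_m-\Gamma_j)\le u-\Gamma_j\le1.02(\Gamma_m-\Gamma_j).
\ee
For $k\le k_j$, define three sums over the steps before $k$:
\[
R_j(k)=\sum(u-\Gamma_j),\qquad X_j(k)=\sum f_j,\qquad\Pi_j(k)=\theta\sum f_jq_j .
\]
The first is the rise of the pair caused by its low cost. The second is the oscillation of its two members. The third is the depth gained from the unequal denominators.

\begin{lem}\label{lem:depth}
Let $j>8W$, let $k\le k_j$ lie in phase $m$, and let $m'=\min(m,\ell_j)$. For all parameters in \eqref{eq:box},
\begin{gather}
z_{j,s}(k)=100B-(1+O(\theta))R_j(k)+sX_j(k)+\lambda_j\Pi_j(k)+O(\theta KY_{m'}),\label{eq:depth}\\
0.4KY_{m'}-O(KZ_{m'})\le\Pi_j(k)\le2.1KY_{m'}+O(KZ_{m'}).\label{eq:pump}
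\end{gather}
\end{lem}

\begin{proof}
Write $\ell=\ell_j$, and let $f^{(i)}$ be the value of $f_j$ when $p$ is the $i$th unit vector. It equals $(-1)^i\beta_i$ for $i<\ell$, is $O(\beta_\ell)$ for $i=\ell$, and vanishes for $i>\ell$. For $i\le\ell$ the corresponding value of $q_j$ is $(-1)^i$, since $j-i\ge4W$. By \eqref{eq:occ}, the sums of $|f_j-f^{(i)}|$ and of $|f_jq_j-(-1)^if^{(i)}|$ over phase $i$ are both
\[
O\Big(\eta\sum_{l\le\ell}3^{-|l-i|}\Omega_l+\eps^7\Big).
\]
Over the phases $i\le m$, these errors add up to $O(\eta\sum_{l\le m'}\Omega_l)=O(\eta KY_{m'}/\theta)$.

A phase $i<m'$ contributes to $\Pi_j(k)$ the main term $\theta\beta_i\tau_i\in[KZ_i/2,2KZ_i]$. The main term of phase $m'$ is $O(KZ_{m'})$, and there is no later one. This proves \eqref{eq:pump} for small $\eta$. It also shows that $\theta\sum|f_j|=O(KY_{m'})$, where the sum is over the steps before $k$.

Expanding \eqref{eq:log} gives
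\[
z_{j,s}(k+1)-z_{j,s}(k)=-(1+O(\theta))(u-\Gamma_j)+sf_j+\lambda_j\theta f_jq_j+O(\theta^2|f_j|).
\]
The error $O(\eps^{1.5})$ has been absorbed, because $\theta(u-\Gamma_j)\ge\eps^{1.42}$. Summation gives \eqref{eq:depth}.
\end{proof}

\subsection{Fixed Point}\label{sec:fixed}

We use the Poincar\'e--Miranda theorem \cite{kulpa97}. It states that a continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for each $i$, its $i$th component is nonpositive on the face where the $i$th variable is smallest and nonnegative on the opposite face.

\begin{lem}\label{lem:fixed}
There are parameters in \eqref{eq:box} for which the guided iteration coincides with the iteration \eqref{eq:reduced} for $0\le k<t_N$.
\end{lem}

\begin{proof}
\emph{Step 1: the assignment \eqref{eq:reset} can be made redundant.} With the parameters $\beta_l$, $\lambda_j$ and $\omega_j$ we associate, respectively, the continuous functions
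\begin{align*}
\Phi^\beta_l&=\beta_lI_l-\Omega_l,\\
\Phi^\lambda_j&=\tfrac12\left(z_{j,+}(k_j)+z_{j,-}(k_j)\right)+\log y_{j,+}(k_j),\\
\Phi^\omega_j&=\tfrac12\left(z_{j,+}(k_j)-z_{j,-}(k_j)\right)-\sum_{l\le\ell_j}(-1)^l\Phi^\beta_l .
\end{align*}
By Lemma~\ref{lem:occ}, $\Phi_l^\beta$ has the required signs. Fix $j>8W$, and write $\ell=\ell_j$ and $m=j-W$, so that $k_j=t_{m-1}$. Let
\[
\bar R=\sum_{i<m}(\Gamma_i-\Gamma_j)\tau_i\le S_j .
\]
By \eqref{eq:rise}, $|R_j(k_j)-\bar R|\le0.02S_j$. At time $k_j$, Lemma~\ref{lem:track}(ii) gives
\[
\log\frac{y_{m,+}}{y_{j,+}}=\sum_{m\le i<j}a_i(t_i-t_{m-1})+O(\xi S_j)=S_j-\bar R+O(\xi S_j).
\]
It also gives $y_{m+1,+}\le y_{m,+}$ and $|\log(y_{m,+}/y_{m-1,+})|\le2\xi S_j$. The pairs $m-1,m,m+1$ carry more than half of the mass, so $\log y_{m,+}=O(1+\xi S_j)=o(S_j)$. Hence, by \eqref{eq:depth},
\[
\left|\Phi_j^\lambda-\left(100B-S_j+\lambda_j\Pi_j(k_j)\right)\right|\le0.03S_j .
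\]
By Lemma~\ref{lem:scales} and \eqref{eq:pump}, we have $100B\le0.2S_j$ and $0.39S_j\le\Pi_j(k_j)\le6.4S_j$. So $\Phi_j^\lambda<0$ when $\lambda_j=1/10$, and $\Phi^\lambda_j>0$ when $\lambda_j=3$.

From time $k_j$ on, the pairs $l\le\ell$ are spent. Therefore
\[
X_j(k_j)=\sum_{l\le\ell}(-1)^l\beta_lI_l+\omega_j\beta_\ell I_\ell+o(1),
\]
and \eqref{eq:depth} gives
\[
\Phi_j^\omega=\sum_{l\le\ell}(-1)^l\Omega_l+\omega_j\beta_\ell I_\ell+O(\theta S_j)+o(1).
\]
The alternating sum has absolute value at most $\Omega_\ell$. The error terms are $o(\Omega_\ell)$, and $\beta_\ell I_\ell\ge0.45\,\Omega_\ell$. So $\Phi_j^\omega$ has the sign of $\omega_j$ when $\omega_j=\pm3$.

By the Poincar\'e--Miranda theorem, all these functions have a common zero. Fix such a zero. Then $\beta_lI_l=\Omega_l$ for all $l$, and $y_{j,s}(k_j)=e^{-z_{j,s}(k_j)}$ for all $j>8W$ and both signs $s$.

\emph{Step 2: the truncation \eqref{eq:clip} is then inactive.} Let $k<k_j$ lie in phase $m$. We must show that $z_{j,s}(k)\ge\log(1/\zeta_m)$.

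Suppose first that $m\le\ell_j+W$, and let $m'=\min(m,\ell_j)$. By \eqref{eq:occ},
\[
\beta_l\sum_{k'<k}p_l(k')=\Omega_l\mathbf 1_{l<m}+O\left(3^{-|l-m|}\Omega_l+\eps^7\right).
\]
Since the signs in $f_j$ alternate, $X_j(k)=O(\Omega_{m'})$. By \eqref{eq:p4},
\[
\Omega_{m'}\le(B+Y_{m'})/K,\qquad KZ_{m'}\le K(B+Y_{m'})/W .
\]
So for large $K$ and small $\eps$, the term $X_j(k)$ and the additive errors in \eqref{eq:depth} and \eqref{eq:pump} change $z_{j,s}(k)$ by at most $B+Y_{m'}$ in total. By \eqref{eq:rise} and \eqref{eq:p3}, $(1+O(\theta))R_j(k)\le2Y_m$. Using $\lambda_j\ge1/10$, $K\ge250$ and $Y_m\le3Y_{m'}+2B$, we obtain
\[
z_{j,s}(k)\ge99B+(0.04K-1)Y_{m'}-2Y_m\ge90B+Y_m .
\]
By \eqref{eq:p3}, $\log(1/\zeta_m)\le10L+\log Z_m$. This is at most $90B+Y_m$ when $C\ge700$.

Suppose now that $m>\ell_j+W$. From time $k$ until time $k_j$ the pairs $l\le\ell_j$ are spent, so $f_j=O(\eps^7)$. By \eqref{eq:log} and \eqref{eq:rise}, $z_{j,s}$ decreases at each of these steps. Step 1 and \eqref{eq:entry} then give
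\[
z_{j,s}(k)\ge z_{j,s}(k_j)=-\log y_{j,s}(k_j)\ge\log(1/\zeta_{j-W})\ge\log(1/\zeta_m).
\]

Thus $y_{j,s}(k)=e^{-z_{j,s}(k)}$ for all $k\le k_j$, and every pair follows \eqref{eq:reduced} at every step.
\end{proof}

\subsection{The Threshold}

\begin{thm}[Stabilizer Threshold]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let $\nu\in[0,1]$, $\eps\le\eps_0$ and $\eps^{-C}\le n\le\exp(\eps^{-1/100})$, and put $\delta_*=\sqrt{\log n\,\log(1/\eps)}$.
\begin{enumerate}
\item[(a)] If $\delta\ge7\delta_*$, then
\[
\frac{\delta\log n}{5\eps}\le T(n,\eps,\delta)\le\frac{24\,\delta\log n}{\eps}.
\]
This part holds for all $n\ge8$ and $\eps\le1/32$.
\item[(b)] If $0<\delta\le c\,\delta_*$, then
\[
T(n,\eps,\delta)\ge\exp(\eps^{-1/3}).
\]
The bound holds already for a problem with $Q\succeq\eps^3I$, whose condition number is at most $n\eps^{-3}$.
\item[(c)] The best constant stabilizer gives
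\[
\inf_{\delta>0}T(n,\eps,\delta)=\Theta\left(\eps^{-1}\log^{3/2}n\,\log^{1/2}(1/\eps)\right).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:rankone}.

For (b), take the normalized problem constructed above, with the parameters of Lemma~\ref{lem:fixed}. By Lemma~\ref{lem:lift}(b), the group sums of $x^k$ are $y(k)$. Let $y^\circ$ put mass $1/2$ on each member of pair $N$ and no mass elsewhere. Every $e_j$ and $f_j$ vanishes at $y^\circ$, so $\widetilde F(y^\circ)=D(\Gamma_N-\Gamma_0)$.

Let $k$ lie in a phase $m\le N/2$. By \eqref{eq:obj}, \eqref{eq:far} and $M=1+O(\eps^{0.98})$,
\[
\widetilde F(y(k))\ge D\sum_j(\Gamma_j-\Gamma_0)p_j\ge D(\Gamma_m-\Gamma_0-3a_m).
\]
We have $3a_m\le0.01\,\Gamma_m$ and $\Gamma_m\ge(1-1/N)^{-N/2}\Gamma_N\ge\sqrt e\,\Gamma_N$. Lemma~\ref{lem:lift}(a) gives
\[
r_k\ge\widetilde F(y(k))-\widetilde F(y^\circ)-\eps^3\ge4\eps\left(0.99\sqrt e-1\right)-\eps^3>\eps .
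\]
Therefore
\[
T(n,\eps,\delta)\ge t_{N/2}\ge Z_{N/2}\ge e^{N/(2W)}\ge\exp(\eps^{-0.39})\ge\exp(\eps^{-1/3}).
\]

For the upper bound in (c), take $\delta=7\delta_*$. For the lower bound, use Lemma~\ref{lem:rankone} if $\delta>c\,\delta_*$. Otherwise use (b), whose bound is larger because $\log n\le\eps^{-1/100}$.
\end{proof}

\begin{cor}\label{cor:poly}
Fix $a>0$. There is $c_a>0$ such that, for all large $n$,
\[
T(n,n^{-a},\delta)\le24\,\delta n^a\log n\quad\text{if }\delta\ge7\sqrt a\,\log n,
\]
and
\[
T(n,n^{-a},\delta)\ge\exp(n^{c_a})\quad\text{if }0<\delta\le c_a\log n .
\]
In particular, no fixed stabilizer makes $T$ polynomial in $n$ and $1/\eps$.
\end{cor}

\begin{proof}
The first bound is Theorem~\ref{thm:main}(a). For the second, apply Theorem~\ref{thm:main}(b) with $\eps=n^{-\min(a,1/C)}$, and note that $T$ is nonincreasing in $\eps$.
\end{proof}

\section{Summary}\label{sec:sum}

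We studied how large the stabilizer must be in the multiplicative iterations of Xiao and Chen and of Brand and Chen. For normalized problems with the uniform start, small $\eps$, and $\eps^{-C}\le n\le\exp(\eps^{-1/100})$, the answer is $\sqrt{\log n\,\log(1/\eps)}$ up to a constant factor. Above this threshold, the worst-case number of iterations is $\Theta(\delta\eps^{-1}\log n)$. Below it, that number is at least $\exp(\eps^{-1/3})$. When a bound on the level set is available, a logarithmically growing stabilizer gives the rate $1/k$ up to logarithmic factors, with no extra work per step.

These are worst-case results. The constants in the lower bound are far from practical, and the example is obtained from a fixed point theorem. The phenomenon requires negative entries in $Q$, so it does not affect least squares problems with a nonnegative matrix, such as the super-resolution model of \cite{xiao14}. We have not determined the threshold outside the ranges of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}. For fixed accuracy and very large dimension, Proposition~\ref{prop:limits}(b) shows that a stabilizer of order $\eps^{-1/2}$ is enough, and we leave open whether this order is necessary.

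\end{document}
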